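# Near-Optimal PAC Bounds for Markov Decision Processes with Smooth Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning in a sequence of episodic MDPs with $S$ states, $A$ actions and horizon $H$. Each MDP is determined by an observed context, which an adversary may choose. When transitions and rewards are Lipschitz in the context, with constants $L_p$ and $L_r$, Modi, Jiang, Singh and Tewari bound the number of non-$\epsilon$-optimal episodes by $\tilde O(NH^2S^2A/\epsilon^3)$. Here $N$ is the covering number of the context space at a radius of order $\epsilon/(L_r+HL_p)$.

We reduce this bound to $\tilde O(NSA/\epsilon^2)$, for every $\epsilon$ and with no lower-order term. We also prove a lower bound of $\Omega(NSA/\epsilon^2)$ at a radius of order $\epsilon/(HL_p)$, which is $H$ times finer than the radius in their lower bound. Whenever $L_r\le HL_p$, our two bounds match up to logarithmic factors and an absolute constant in the radius.

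## 1 Introduction

A clinic that learns treatment policies sees each patient for one course of treatment, and no two patients respond in quite the same way. Measurements taken at admission indicate which earlier patients resemble the present one. The learner must decide how similar two patients have to be before their data are pooled, and how many patients each pool needs. The same questions arise in tutoring and recommendation.

Modi et al. (2018) formalized these questions using contextual MDPs (CMDPs) whose parameters vary smoothly with the context. Their algorithm, Cover-Rmax, pools data within small balls. Their upper and lower bounds differ by a factor of $H$ in the radius of a ball, and by a factor of $H^2S/\epsilon$ in the number of mistakes per ball. We close both gaps.

| Result | Order of the radius | Mistakes per ball |
|---|---|---|
| Upper bound of Modi et al. | $\epsilon/(L_r+HL_p)$ | $\tilde O(H^2S^2A/\epsilon^3)$ |
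| Lower bound of Modi et al. | $\epsilon/L_p$ | $\Omega(SA/\epsilon^2)$ |
| Theorem 3.3 | $\epsilon/(L_r+HL_p)$ | $\tilde O(SA/\epsilon^2)$ |
| Theorem 3.5 | $\epsilon/(HL_p)$ | $\Omega(SA/\epsilon^2)$ |

Replacing Rmax by a more recent tabular algorithm does not give our upper bound. Even for one fixed MDP, the best published online guarantees we know of need

$$\tilde O\Big(\min\Big\{\frac{SA}{\epsilon^2}+\frac{S^2A}{\epsilon},\ \frac{HSA}{\epsilon^2}\Big\}\Big)$$

episodes (Zhang et al., 2021, 2024). Our bound per ball is smaller by a factor of $\min\{1+S\epsilon,H\}$, up to logarithms. It also holds when an adversary moves the MDP around the ball in response to the data.

Section 3 presents our algorithm, Cover-Refine, and Section 3.1 gives the lower bound. Section 4 constructs the learner that runs inside each ball. Complete proofs are in the appendices.

## 2 Contextual Markov Decision Process

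### 2.1 Problem setup and notation

**Definition 2.1 (Contextual MDP).** A CMDP assigns an MDP $M^c$ to each context $c\in\mathcal C$. These MDPs share a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, a horizon $H$ and an initial distribution $\mu$. The MDP $M^c$ has transitions $p^c(\cdot|s,a)$ and rewards in $[0,1]$ with means $r^c(s,a)$. Neither depends on the time step, and both are unknown.

As in Modi et al. (2018), the *return* of a trajectory is its total reward divided by $H$. We write $V^\pi_M$ for the expected return of a policy $\pi$ in $M$, and $V_M^*$ for the optimal value. For any $h\ge0$, let $V_h^*(s)$ be the optimal expected return from $s$ with $h$ steps **to go**. Then

$$0\le V_h^*\le h/H,\qquad |V_h^*-V_{h'}^*|\le |h-h'|/H. \tag{1}$$

In episode $t$, an adversary who has seen the past reveals a context $c_t$. The agent then selects a policy $\pi_t$ and runs it in $M^{c_t}$. The episode is a *mistake* if $V^{\pi_t}_{M^{c_t}}<V^*_{M^{c_t}}-\epsilon$. The *regret* is $\sum_t(V^*_{M^{c_t}}-V^{\pi_t}_{M^{c_t}})$.

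Policies may randomize and keep memory within an episode. Cover-Refine does so only in episodes that our bound already counts as mistakes. In all other episodes its policy is deterministic and Markov.

The context space is totally bounded under a metric $\phi$. We write $\mathcal N(\mathcal C,\rho)$ for the least number of closed balls of radius $\rho$ that cover it. The symbol $\log$ denotes the binary logarithm. The letter $C$ denotes an absolute constant that may change between occurrences, whereas $C_0,C_1,C_2$ are fixed absolute constants.

## 3 Cover-Refine

We work under the smoothness assumption of Modi et al. (2018), with $\phi$, $L_p$ and $L_r$ known.

**Definition 3.1 (Smoothness).** A CMDP is smooth with parameters $L_p,L_r$ if, for all $c,c',s,a$,

$$\|p^c(\cdot|s,a)-p^{c'}(\cdot|s,a)\|_1\le L_p\phi(c,c'),\qquad |r^c(s,a)-r^{c'}(s,a)|\le L_r\phi(c,c').$$

Put $\Lambda=L_r+HL_p$. Coupling the two trajectories step by step gives the usual simulation bound

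$$|V^\pi_{M^c}-V^\pi_{M^{c'}}|\le\Lambda\phi(c,c'). \tag{2}$$

The next definition describes what a learner sees inside one ball.

**Definition 3.2 (Perturbed environment).** Fix a reference MDP $M$ with transitions $p$ and mean rewards $r$. An environment is *$\eta$-perturbed* if the following holds whenever $(s,a)$ is played, conditionally on the entire past. The reward lies in $[0,1]$ and has mean within $\eta$ of $r(s,a)$. The law of the next state is within $\eta/H$ of $p(\cdot|s,a)$ in $\ell_1$.

The episodes whose contexts lie within $\eta/\Lambda$ of a center $o$ form such an environment, with reference $M^o$.

Cover-Refine uses two subroutines. The learner of Theorem 4.3 has small regret in a perturbed environment. The procedure Extract of Lemma 3.4 turns its trajectories into a single policy.

> **Algorithm 1: Cover-Refine**
>
> Set $\theta=\epsilon/C_2$, $\eta=\theta/(2C_0)$ and $\rho=\eta/\Lambda$. Let $K=\tilde O(SA/\theta^2)$ be as specified in Appendix A.3.
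>
> Assign each context to the oldest center within distance $\rho$. If there is none, make the context a new center.
>
> The $j$-th center sets $\delta_j=\delta/(2j^2)$ and $\ell_j=\lceil\log(2/\delta_j)\rceil$. It uses its episodes as follows.
>
> 1. **Learn.** Repeat $\ell_j$ times: run a fresh learner of accuracy $\theta$ for $K$ episodes, and apply Extract to obtain a candidate policy.
> 2. **Test.** Run each candidate for $\lceil\theta^{-2}\ln(4\ell_j/\delta_j)\rceil$ episodes.
> 3. **Commit.** From then on, play the candidate with the largest average return.

**Theorem 3.3 (PAC bound for Cover-Refine).** Let $0<\epsilon,\delta\le1$, and let $N=\mathcal N\big(\mathcal C,\epsilon/(C\Lambda)\big)$. For every smooth CMDP and every adaptive adversary, with probability at least $1-\delta$, Cover-Refine makes at most

$$\frac{CN}{\epsilon^2}\Big(SA\log^C\frac{4SAH}{\epsilon}+\log\frac{2N}{\delta}\Big)\log\frac{2N}{\delta}$$

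mistakes. Apart from finding the center, each episode takes time polynomial in $S$, $A$, $H$, $1/\epsilon$ and $\log(2N/\delta)$.

*Proof sketch.* By Theorem 4.3, the expected regret of the learner over $K$ episodes is at most $\theta K+\tilde O(SA/\theta)$. Our choice of $K$ makes this at most $2\theta K$. We then apply the following lemma.

**Lemma 3.4 (Extraction).** Let $\eta\le\theta\le1$ and $K\ge CSA\theta^{-2}\log(4SAHK/\theta)$. Suppose $K$ episodes are played in an $\eta$-perturbed environment, with initial states $s_k$ drawn afresh from $\mu$ and returns $G_k$. Suppose also that

$$\mathbb E\sum_{k\le K}\big(V_H^*(s_k)-G_k\big)\le2\theta K.$$

From these trajectories, Extract computes in polynomial time a deterministic Markov policy $\hat\pi$ with $\mathbb E[V_M^*-V_M^{\hat\pi}]\le C\theta$.

Each candidate is therefore $O(\theta)$-optimal with probability at least $1/2$, and testing identifies a good one. By (2), it is good throughout the ball. Only the learning and testing episodes can be mistakes. Appendix A gives the details. ∎

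### 3.1 Lower Bound

In the hard instances of Modi et al. (2018), one transition decides the whole episode. A change in the transition probabilities is therefore felt only once. In our instances it is felt at order $H$ steps, while an episode still reveals little information. This lets us place independent problems $H$ times closer together.

**Theorem 3.5 (Lower bound for smooth CMDPs).** Let $S\ge3$, $A\ge2$, $H\ge2$, $L_p>0$ and $0<\epsilon\le1/400$. For every algorithm there are a smooth CMDP with parameters $L_p$ and $L_r=0$, and a fixed context sequence, on which the algorithm makes at least

$$\frac{SA}{C\epsilon^2}\;\mathcal N\Big(\mathcal C,\frac{200\epsilon}{HL_p}\Big)$$

mistakes with probability at least $1/13$.

For a context space of fixed dimension $d$, this improves the earlier lower bound by a factor of order $H^d$. The same constructions also determine the regret.

**Corollary 3.6.** Fix $d$, and let $\mathcal C=[0,1]^d$ with the supremum norm. Suppose $S\ge3$, $A,H\ge2$, $L_p>0$ and $L_r\le HL_p$. Up to logarithmic factors, the minimax expected regret over $T$ episodes is

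$$\min\Big\{T,\ \sqrt{SAT}+(SA)^{\frac1{d+2}}(HL_p)^{\frac d{d+2}}T^{\frac{d+1}{d+2}}\Big\}.$$

Both results are proved in Appendix B.

## 4 Learning Inside a Ball

We build the learner by repeatedly refining a coarser one. For this purpose a learner must be able to take over in the middle of an episode, and it must report what it knows.

**Definition 4.1 (Interval learner).** An interval learner keeps numbers $l(s,h),u(s,h)\in[0,1]$ for $s\in\mathcal S$ and $0\le h\le H$, and revises them between calls. When called at $(s,h)$, it plays $h$ steps starting from $s$.

Let the calls be $(s_k,h_k)$ for $k\le\nu$, where $\nu\le K$. The calls and their number may be chosen adaptively. Let $G_k$ be the return of call $k$, and let $l_k,u_k$ be the bounds in force when it starts.

Given $\eta$ and $K$, we call it a *$(\theta,R,\zeta)$-learner* if, for every reference MDP, every $\eta$-perturbed environment and every caller:

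1. with probability at least $1-\zeta$, we have $l(s,h)\le V_h^*(s)\le u(s,h)$ for all $(s,h)$ at all times;
2. $\mathbb E\sum_{k\le\nu}(u_k-l_k)(s_k,h_k)\le\theta\,\mathbb E\nu+R$;
3. $\mathbb E\sum_{k\le\nu}\big(V^*_{h_k}(s_k)-G_k\big)\le\theta\,\mathbb E\nu+R$.

We call $\theta$ the *accuracy* and $R$ the *overhead*. Reporting $[0,1]$ and acting arbitrarily gives a $(1,0,0)$-learner.

### 4.1 Refine

The procedure Refine takes a learner Base of accuracy $\theta$ and a finer scale $\lambda$.

**A random clock.** Set $m=\min\{H,\lceil\lambda^{-2}\rceil\}$ and $q=m/H$. We replace the remaining time by a clock $i\in\{0,\dots,m\}$, which decreases by one with probability $q$ at each step. A *node* is a pair $z=(s,i)$.

**Model estimation.** Let $(r_j,x_j)_{j\le n}$ be the first $n$ rewards and next states that Refine has recorded at $(s,a)$. For a node $z=(s,i)$ with $i\ge1$ and a function $f$ on nodes, define

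$$\hat{\mathcal T}_nf(z,a)=\frac1n\sum_{j\le n}\Big[\frac{r_j}{H}+(1-q)f(x_j,i)+qf(x_j,i-1)\Big].$$

The bonus is

$$\beta_n=C_1\Big(\frac\lambda H+\frac{\iota}{\lambda n}\Big),\qquad \iota=\log\frac{4SAHK}{\lambda}.$$

**Identifying known nodes.** The *cell* $(s,j)$ consists of the nodes $(s,i)$ with $i\ge1$ and $\lfloor i/(m\lambda)\rfloor=j$. Each cell has an *anchor* $[\underline\alpha,\overline\alpha]$, which is initially $[0,2]$. The cell and its nodes are *known* if the width $\overline\alpha-\underline\alpha$ is at most $4\theta$, and *unknown* otherwise. Refine plans at known nodes and hands control to Base at unknown ones.

> **Algorithm 2: Refine(Base, $\theta$, $\lambda$)**
>
> **Initialize.** Set $\overline Q((s,i),a)=2i/m$ and $\underline V=0$. Throughout, $\overline V=\max_a\overline Q(\cdot,a)$. Run Update now and after every call.
>
> **Update.**
>
> 1. For each unknown cell $(s,j)$, use the bounds $l,u$ of Base to compute
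> $$l'=\max_h\{l(s,h)-|j\lambda-h/H|\}-3\lambda,\qquad u'=\min_h\{u(s,h)+|j\lambda-h/H|\}+3\lambda.$$
> If $u'-l'$ is at most half the anchor's width, set $\underline\alpha\leftarrow\max\{\underline\alpha,l'\}$ and $\overline\alpha\leftarrow\min\{\overline\alpha,u'\}$. On the nodes of the cell, set $\overline Q\leftarrow\min\{\overline Q,\overline\alpha\}$ and $\underline V\leftarrow\max\{\underline V,\underline\alpha\}$.
> 2. Consider known nodes $z=(s,i)$ and actions $a$ such that $(s,a)$ has a recorded sample. Let $n$ be the largest power of two not exceeding its count. Apply the following rules until none applies:
>    - if $\overline Q(z,a)>\hat{\mathcal T}_n\overline V(z,a)+2\beta_n$, set $\overline Q(z,a)\leftarrow\hat{\mathcal T}_n\overline V(z,a)+\beta_n$;
>    - if $\underline V(z)<\hat{\mathcal T}_n\underline V(z,a)-2\beta_n$, set $\underline V(z)\leftarrow\hat{\mathcal T}_n\underline V(z,a)-\beta_n$.
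> 3. For each $(s,h)$, report the bounds $\underline V(s,\lceil qh\rceil)-2\lambda$ and $\overline V(s,\lceil qh\rceil)+2\lambda$, clipped to $[0,1]$.
>
> **Call$(s,h)$.** Set $i=\lceil qh\rceil$ and repeat:
>
> - **(a)** If $i\ge1$ and $(s,i)$ is unknown, call Base at $(s,h)$ and return.
> - **(b)** If $i=0$ or $h=0$, play any remaining steps arbitrarily and return.
> - **(c)** Play $a\in\arg\max_a\overline Q((s,i),a)$ and record the sample. If the count of $(s,a)$ is now one of $1,2,4,\dots$, play the remaining steps arbitrarily and return.
> - Otherwise the step is *regular*. Move to the new state, decrease $h$ by one, and decrease $i$ by one with probability $q$.

**Lemma 4.2 (Refinement).** There is a constant $C_0\ge2$ with the following property. Let $K\ge2$ be a power of two, and let Base be a $(\theta,R,\zeta)$-learner with $\theta\le1$. If $\lambda>0$ and $\eta\le\lambda\le\min\{\theta,1/2\}$, then Refine is a $\big(C_0\lambda,\,R',\,\zeta+1/(KH)\big)$-learner, where

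$$R'=C_0\Big[R+KH\zeta+\iota^7\Big(\frac{SA}{\lambda}+\frac{S\theta}{\lambda^2}\Big)\Big].$$

*Proof sketch.* (The full proof is in Appendix C.) The value tables depend on the samples used to evaluate them. The usual remedy, concentration over all value functions at each pair, costs an extra factor of $S$.

We instead connect the current table to the true value through *future* tables at dyadic times. Each difference is cut into layers of dyadic height $b$. The tables are monotone and a known entry moves by at most $4\theta$, so a layer has only $\tilde O(Sm\theta/b)$ nonzero entries over the whole run. One union bound over such layers serves all state-action pairs together, and costs $\tilde O(Sm\theta+SA)$.

The resulting bound involves the variances of the layers. A convexity argument bounds these variances by the Bellman errors we are estimating, and the inequality closes on itself. ∎

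The term $S\theta/\lambda^2$ is too large if we go from accuracy $1$ to the target in one step. A doubly logarithmic number of steps suffices.

**Theorem 4.3 (Regret in a perturbed environment).** Let $0<\theta\le1$ and $\eta\le\theta/(2C_0)$, and let $K\ge2$ be a power of two. There is a polynomial-time interval learner with accuracy $\theta$ and overhead

$$R=\frac{SA}{\theta}\log^C\frac{4SAHK}{\theta}.$$

*Proof.* Put $\theta_j=(\theta/2)^{1-2^{-j}}$, so that $\theta_0=1$ and $\theta_{j+1}^2=\theta_j\theta/2$. Start from the $(1,0,0)$-learner. At stage $j$, apply Lemma 4.2 with $\lambda=\theta_{j+1}/C_0$, which is at least $\eta$.

Both $1/\lambda$ and $\theta_j/\lambda^2$ are at most $2C_0^2/\theta$, and the failure probability satisfies $KH\zeta_j=j$. Hence

$$R_{j+1}\le C_0(R_j+j)+\frac{CSA}{\theta}\log^7\frac{4SAHK}{\theta}.$$

After $j=\lceil\log\log(2/\theta)\rceil$ stages we have $\theta_j\le\theta$. The accumulated factor $C_0^j$ is at most a fixed power of $\log(4/\theta)$. ∎

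## 5 Related work

**RL with side information.** The CMDP model is due to Hallak et al. (2015). The smooth setting, the mistake criterion for it, and pooling over balls come from Modi et al. (2018). Dann et al. (2019) and Modi and Tewari (2020) obtain guarantees for linear and generalized linear CMDPs. General function classes are treated by Foster et al. (2021), and, for stochastic contexts, by Levy and Mansour (2022) and Levy et al. (2026). These bounds pay for the complexity of the entire model class, which has order $NS^2A$ parameters in our setting.

**Tabular RL.** In our normalization, Zhang et al. (2021) prove regret $\tilde O(\sqrt{SAK}+S^2A)$. Zhang et al. (2024) prove $\tilde O(\sqrt{HSAK})$, which is optimal when transitions depend on the step. Zhou et al. (2026) and Zamir et al. (2026) discuss the removal of lower-order terms as an open problem in the horizon-free and average-reward settings. All of these results concern a fixed MDP. Transferring one by coupling the whole run to the center's MDP would need a radius of order at most $\epsilon^2/(SAHL_p)$.

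**Sources of the techniques.** The closest precedent for our chaining argument is Chen et al. (2026). They decompose monotone value iterates dyadically and control variances through Bellman inequalities, with fresh samples from a generative model. Our decomposition occurs only in the analysis, uses future iterates, and handles reused online samples.

The known/unknown distinction goes back to Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Interval learners are related to KWIK learning (Li et al., 2008) and policy certificates (Dann et al., 2019). The inverse-count bonus, with a quadratic correction absorbing the variance, follows the idea of Lee and Oh (2025). Replacing a deadline by a sum of memoryless waiting times is the randomization of Carr (1998). Our variance estimate is a discrete form of the argument behind Tanaka's formula. Extract combines Jackson's kernel with the classical construction of a Markov policy from occupancy measures.

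**Lower bounds.** Modi et al. (2018) place independent hard instances on a packing, following Slivkins (2014) and Dann and Brunskill (2015). We keep that scheme and change the instances. Our use of rare informative transitions follows Jaksch et al. (2010).

## 6 Conclusion

In a smooth CMDP it suffices to pool contexts at a radius of order $\epsilon/(L_r+HL_p)$, and each pool then costs $\tilde O(SA/\epsilon^2)$ mistakes. For $L_r\le HL_p$, both the radius and the cost have the optimal order.

We have not optimized the logarithmic exponent or the constant in the radius. That constant is smaller than the one stated for Cover-Rmax, which costs a factor $C^d$ in dimension $d$. When $L_r$ is much larger than $HL_p$, the upper bound still holds, but we do not claim that it is tight. The linear-combination setting of Modi et al. is not addressed here.

## Appendix A. Proofs from Section 3

### A.1 Two tools

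**Freedman's inequality.** Let $X_t$ be a finite martingale difference sequence with $|X_t|\le b$, and let $0<\kappa\le1$. With probability at least $1-e^{-x}$,

$$\sum_tX_t\le\frac\kappa b\sum_t\mathbb E[X_t^2\mid\text{past}]+\frac{bx}{\kappa}. \tag{F}$$

This standard form follows from $e^y\le1+y+y^2$ for $|y|\le1$ and Markov's inequality.

**Clean samples.** In an $\eta$-perturbed environment, we attach a *clean* next state $\tilde s_t$ to each step by maximal coupling. Given the past, it has law $p(\cdot|s_t,a_t)$, and it differs from the actual next state with probability at most $\eta/(2H)$. We call such a difference a *mismatch*. Clean states appear only in the analysis.

### A.2 Proof of Lemma 3.4

**The procedure.** Let $D=\lceil1/\theta\rceil$. On the integers $-H<v<2H$, define the probability distribution

$$\omega(v)\propto\Big(\frac{\sin(D\pi v/4H)}{\sin(\pi v/4H)}\Big)^4,$$

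with unnormalized weight $D^4$ at $v=0$. The unnormalized weights are at most $\min\{D,2H/|v|\}^4$, so their absolute first moment is at most $CD^4(H/D)^2$. They are at least $(2D/\pi)^4$ for $0\le v<2H/D$, so their sum is at least $D^4(H/D)/C$. Therefore

$$\sum_v\omega(v)|v|\le C\theta H. \tag{3}$$

Let $n_h(s,a)$ count the episodes that play $(s,a)$ with $h$ steps to go. Define

$$\bar n_\tau(s,a)=\sum_{h=1}^H\omega(\tau-h)\,n_h(s,a),\qquad1\le\tau\le2H.$$

The kernel $\omega$ is a multiple of a squared Fejér kernel. It is thus a cosine polynomial in $\pi v/(2H)$ of degree $2D-2$, with nonnegative coefficients summing to $\omega(0)\le1$. So $\tau\mapsto\bar n_\tau(s,a)$ is a trigonometric polynomial with at most $4D$ coefficients, each of magnitude at most $KH$.

Round these coefficients to multiples of $1/(8DSAH)$, and let $n'_\tau(s,a)$ be the positive part of the resulting polynomial. Then

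$$\sum_{\tau,s,a}|n'_\tau(s,a)-\bar n_\tau(s,a)|\le1.$$

Set $\pi_\tau(a|s)\propto n'_\tau(s,a)$, using the uniform distribution if all weights vanish. The policy $\pi$ belongs to a fixed finite class $\Pi$ with

$$1+\ln|\Pi|\le\frac{CSA}{\theta}\log\frac{4SAHK}{\theta}\le C\theta K.$$

Finally, draw $v\sim\omega$. Independently for each $(s,h)$ with $1\le h+v\le2H$, draw $\hat\pi_h(s)\sim\pi_{h+v}(\cdot|s)$. Choose the other actions arbitrarily.

**Analysis.** All values below refer to the reference MDP. Write $p_{s,a}f$ and $\operatorname{Var}_{s,a}f$ for the mean and variance of $f$ under $p(\cdot|s,a)$. Put

$$\Delta_\tau=V_\tau^*-V_\tau^\pi,\qquad F_\tau=\Delta_\tau+\Delta_\tau^2,\qquad \operatorname{gap}_\tau(s,a)=V_\tau^*(s)-\frac{r(s,a)}H-p_{s,a}V^*_{\tau-1}.$$

We have

$$\Delta_\tau(s)=\sum_a\pi_\tau(a|s)\big[\operatorname{gap}_\tau(s,a)+p_{s,a}\Delta_{\tau-1}\big].$$

Both terms in the bracket are nonnegative, and their sum is at most $2$. The function $x+x^2$ is convex and $5$-Lipschitz on $[0,2]$, so

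$$F_\tau(s)\le\sum_a\pi_\tau(a|s)\big[5\operatorname{gap}_\tau(s,a)+p_{s,a}F_{\tau-1}-\operatorname{Var}_{s,a}\Delta_{\tau-1}\big].$$

Multiply by $\sum_an'_\tau(s,a)$, sum over $(\tau,s)$, and replace $n'$ by $\bar n$. This gives

$$\sum_v\omega(v)\sum_t\big[F_\tau(s_t)-p_{s_t,a_t}F_{\tau-1}+\operatorname{Var}_{s_t,a_t}\Delta_{\tau-1}-5\operatorname{gap}_\tau(s_t,a_t)\big]\le C. \tag{4}$$

Here $\tau=h_t+v$, where $h_t$ is the number of steps to go at step $t$. The inner sum runs over the observed steps with $1\le\tau\le2H$.

For a fixed policy in $\Pi$, consider the martingale differences

$$\sum_v\omega(v)\big[p_{s_t,a_t}F_{\tau-1}-F_{\tau-1}(\tilde s_t)\big],$$

with the same restriction on $\tau$. They are bounded by $6$. By Jensen's inequality, their conditional variances are at most $25\sum_v\omega(v)\operatorname{Var}_{s_t,a_t}\Delta_{\tau-1}$.

Apply (F) with $\kappa/b=1/25$, take a union bound over $\Pi$, and integrate the tail. It follows that in (4) we may replace $p_{s_t,a_t}F_{\tau-1}$ by $F_{\tau-1}(\tilde s_t)$ and delete the variance term, at an expected cost of at most $25(1+\ln|\Pi|)$. Replacing clean states by actual states costs at most a further $3\eta K$.

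For each episode $k$ and shift $v$, the terms involving $F$ now telescope. The last index is $\max\{v,0\}$, and $F_\tau\le3\tau/H$. Their sum is therefore at least

$$\mathbf 1\{v\le H\}\,\Delta_{H+v}(s_k)-3|v|/H.$$

The gaps telescope in expectation, with error at most $2\eta$ per episode. For $v\le H$, the steps being summed begin at $s_k$ and omit at most $|v|$ rewards. By (1), the expected sum of their gaps is at most

$$\mathbb E[V_H^*(s_k)-G_k]+3|v|/H+2\eta.$$

This also holds for $v>H$, because the expected sum is always at most $2+2\eta$.

Put $f^\pi=\sum_{v\le H}\omega(v)\Delta_{H+v}$. The preceding bounds, (3) and the regret hypothesis give $\mathbb E\sum_kf^\pi(s_k)\le C\theta K$.

Since $0\le f^\pi\le2$, inequality (F) with $b=2$ and $\kappa=1/2$, and a union bound over $\Pi$, give

$$K\,\mathbb E[\mu f^\pi]\le2\,\mathbb E\sum_kf^\pi(s_k)+8(1+\ln|\Pi|)\le C\theta K.$$

Given the data and a shift $v\le H$, the expected loss of $\hat\pi$ is at most $\mu\Delta_{H+v}+2|v|/H$. For $v>H$ it is at most $1\le|v|/H$. Averaging over $v$ and using (3) proves the lemma. ∎

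### A.3 Proof of Theorem 3.3

Let $K\ge2$ be the least power of two that meets the condition of Lemma 3.4 and satisfies $K\ge R/\theta$, with $R$ from Theorem 4.3. Both conditions involve $K$ only polylogarithmically on the right, so

$$K\le SA\theta^{-2}\log^C(4SAH/\theta).$$

Condition on the history at the creation of the $j$-th center $o$. Its episodes form an $\eta$-perturbed environment with reference $M^o$. If it receives too few episodes to finish testing, append fictitious episodes in $M^o$ for the analysis.

By Theorem 4.3, Lemma 3.4 and Markov's inequality, each candidate is $C\theta$-optimal in $M^o$ with conditional probability at least $1/2$. All $\ell_j$ candidates fail with probability at most $\delta_j/2$.

By (2) and the Azuma–Hoeffding inequality, every test average is within $\theta+\eta$ of the candidate's value in $M^o$, except with probability $\delta_j/2$.

Outside these two failure events, the selected policy is $(C\theta+2\theta+4\eta)$-optimal at every context assigned to $o$. This is at most $\epsilon$ when $C_2$ is large enough. Since $\sum_j\delta_j\le\delta$, with probability at least $1-\delta$ no center makes a mistake after committing.

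The centers are more than $\rho$ apart, so there are at most $N=\mathcal N(\mathcal C,\rho/2)$ of them. The $j$-th center spends at most $\ell_jK+C\ell_j^2/\epsilon^2$ episodes before committing, and $\ell_j\le C\log(2N/\delta)$. Summing over the centers proves the theorem. ∎

## Appendix B. Lower bound analysis

### B.1 Proof of Theorem 3.5

**The instances.** Let $n=S-2$. The states are $1,\dots,n$ and two absorbing states $+$ and $-$. Rewards are deterministic: $1/2$ on $[n]$, $1$ at $+$, and $0$ at $-$. The initial state is uniform on $[n]$.

Given a function $b:[n]\times\mathcal A\to[0,1/2]$, action $a$ at state $i$ leads to $\pm$ with probability $(1\pm b(i,a))/(2H)$. Otherwise it leads to a uniform state in $[n]$.

Number the steps $j=0,\dots,H-1$. Under every policy, $\Pr(s_j=i)=(1-1/H)^j/n$. Given $s_j=i$, the earlier states are independent and uniform on $[n]$, and all earlier rewards equal $1/2$. Hence $\pi_j(a|i):=\Pr(a_j=a\mid s_j=i)$ depends only on the policy and not on $b$, even for a randomized policy with memory. Summing the effect of each step on later rewards gives

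$$V^\pi=\frac12+\sum_j\frac{\gamma_j}{n}\sum_{i,a}\pi_j(a|i)\,b(i,a),\qquad\gamma_j=\Big(1-\frac1H\Big)^j\frac{H-1-j}{2H^2}. \tag{5}$$

Let $\gamma=\sum_j\gamma_j$, so that $\gamma\ge(H-1)/(4eH)\ge1/(8e)$. Set $\Delta=8\epsilon/\gamma$. Then $\Delta\le200\epsilon\le1/2$.

Let $N=\mathcal N(\mathcal C,200\epsilon/(HL_p))$. A maximal packing is a cover, so there is a set $Z$ of $N$ contexts whose pairwise distances exceed $\Delta/(HL_p)$. For each $(o,i)\in Z\times[n]$, draw an action $a^*(o,i)$ independently and uniformly. Define

$$b^c(i,a)=\max_{o\in Z}\big(\Delta\mathbf 1\{a=a^*(o,i)\}-HL_p\,\phi(c,o)\big)_+.$$

This function is $HL_p$-Lipschitz in $c$. Two transition laws differ by $|b^c-b^{c'}|/H$ in $\ell_1$, so the CMDP is smooth with parameters $L_p$ and $0$. At each $o\in Z$ we have $b^o(i,a)=\Delta\mathbf 1\{a=a^*(o,i)\}$.

Present each context of $Z$ exactly $k=\lfloor nA/(8\Delta^2)\rfloor$ times, in a fixed order. As $nA/(8\Delta^2)\ge1$, the total number of episodes is $T_0=Nk\ge NSA/(C\epsilon^2)$.

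**Information.** Fix $(o,i)$ and all the other special actions. Let $\mathbb P_a$ be the law of the interaction when $a^*(o,i)=a$. Let $\mathbb P_0$ be the law when $b^o(i,\cdot)$ is replaced by zero.

Each play of $a$ at state $i$ in context $o$ contributes

$$\frac1{2H}\ln\frac1{1-\Delta^2}\le\frac{\Delta^2}{H}$$

to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$, and no other step contributes. The expected number of visits to $i$ in context $o$ is at most $kH/n$. Thus

$$\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{k\Delta^2}{nA}\le\frac18.$$

By the inequalities of Pinsker and Jensen, the policy $\pi_t$ of any episode satisfies

$$\frac1A\sum_a\mathbb E_a\big[\pi_{t,j}(a|i)\big]\le\frac1A+\frac14\le\frac34$$

for every $j$.

**Counting mistakes.** By (5), the suboptimality of each episode lies in $[0,8\epsilon]$. Averaged over the random instance, its mean is at least $2\epsilon$. It therefore exceeds $\epsilon$ with probability at least $1/7$.

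The number of mistakes is at most $T_0$ and has mean at least $T_0/7$. It is thus at least $T_0/14$ with probability at least $1/13$. Some fixed instance attains this probability. ∎

### B.2 Proof of Corollary 3.6

Put

$$\theta=\min\Big\{1,\ \max\Big\{\sqrt{SA/T},\ \big(SA(HL_p)^d/T\big)^{1/(d+2)}\Big\}\Big\}.$$

The claimed rate is within a factor of two of $\theta T$.

For the upper bound we may assume $\theta<1$. Create centers as in Algorithm 1, with this $\theta$. At each center, run the learner of Theorem 4.3 for the whole run, with $K$ the least power of two exceeding $T$. By (2), the expected regret is at most $2\theta T+NR$, where

$$N\le C^d\max\{1,(HL_p/\theta)^d\}.$$

For fixed $d$, this is $\tilde O(\theta T)$.

For the lower bound, use Appendix B.1 with $\epsilon=\theta/C$. The covering number there is at least $\max\{1,(HL_p/(400\epsilon))^d\}$, so $T_0\ge T$ when $C$ is large enough. Averaged over the instance, each of the first $T$ episodes has expected suboptimality at least $2\epsilon$. ∎

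## Appendix C. Proof of Lemma 4.2

The tables always lie in $[0,2]$. Indeed, $\overline Q$ only decreases and stays nonnegative. The table $\underline V$ only increases, and every update preserves $\underline V(s,i)\le1+i/m$ because $q/m=1/H$. Each application of a rule in Step 2 moves an entry by at least $\lambda/H$, so Update terminates in polynomial time.

### C.1 The clock MDP

For $z=(s,i)$ with $i\ge1$, let $P(\cdot|z,a)$ be the product of the reference transition $p(\cdot|s,a)$ and the clock transition. Write $\mathcal Tf=r/H+Pf$. Let $V^\circ$ be the optimal expected return collected until the clock reaches zero, and let $Q^\circ=\mathcal TV^\circ$. Both lie in $[0,i/m]$.

Starting from $i$, the clock's lifetime has mean $iH/m$ and variance $i(1-q)/q^2\le\lambda^2H^2$. A policy for either deadline can be run under the other, by simulating the clock if necessary. Each extra or missing step changes the return by at most $1/H$. Therefore

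$$|V^\circ(s,i)-V_h^*(s)|\le\lambda+|i/m-h/H|. \tag{6}$$

The regular steps of call $k$ form an initial segment of the call. Whether a step will be regular is known before its outcome. Let the segment run from node $y_k$ to node $y_k'=(s_k',i_k')$, with $h_k'$ steps left at its end. Put $\xi_k=|i_k'/m-h_k'/H|$.

The quantity $i/m-h/H$ starts within $\lambda^2$ of zero. Along the segment it is a martingale, with variance at most $\lambda^2/H$ per step. Hence

$$\mathbb E\sum_k\xi_k\le2\lambda\,\mathbb E\nu. \tag{7}$$

From now on, $t$ ranges over regular steps, of which there are at most $H\nu$. We use the following notation.

- $z_t$, $a_t$ and $z_t'$ are the node, action and next node.
- $\tilde z_t$ is $z_t'$ with its state replaced by the clean state.
- $P_t$, $\mathcal T_t$ and $\operatorname{Var}_t$ refer to $P(\cdot|z_t,a_t)$.
- $n_t$ is the largest power of two not exceeding the pair's count before the step. By the stopping rule (c), the preceding Update used this sample size.
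- $\tilde P_n$ is the empirical version of $P$ formed from the first $n$ clean recorded samples of the pair and the exact clock transition. Its value at $(z_t,a_t)$ is written $\tilde P_{t,n}$.
- At step $t$, $\max_n$ ranges over the powers of two $n\ge n_t$ that the pair's count reaches during the run.

### C.2 Validity of the intervals

Let $\chi_\pm(x)=x\pm\lambda x^2$. On $[0,1]$ these functions are increasing and $2$-Lipschitz.

With probability at least $1-1/(2KH)$, the following bounds hold at every $(z,a)$ and every power of two $n$ reached by the pair's count:

$$|\hat{\mathcal T}_nf-r/H-\tilde P_nf|\le C\Big(\frac\lambda H+\frac\iota{\lambda n}\Big)\quad\text{for all }f\text{ with values in }[0,2], \tag{8}$$

$$|(\tilde P_n-P)f|\le\lambda\operatorname{Var}_{z,a}V^\circ+\frac{C\iota}{\lambda n}\quad\text{for }f\in\{V^\circ,\chi_+(V^\circ),\chi_-(V^\circ)\}. \tag{9}$$

For (8), inequality (F) bounds the error of the mean reward by $\eta+\lambda+C\iota/(\lambda n)$. It also bounds the number of mismatches among the $n$ samples by $\eta n/H+C\iota$. For (9), use (F) with $b=2$ and $\kappa=\lambda/2$. Here $\operatorname{Var}f\le4\operatorname{Var}V^\circ$, and averaging over the clock only reduces variance. A union bound gives both statements simultaneously.

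Assume (8), (9) and the validity of the intervals of Base. We claim that, at all times and at all nodes with $i\ge1$,

$$\overline Q\ge\chi_+(Q^\circ),\qquad\underline V\le\chi_-(V^\circ). \tag{10}$$

This holds initially. By (6), every interval $[l',u']$ contains $[V^\circ-\lambda,V^\circ+\lambda]$ on its cell, so Step 1 preserves (10).

For Step 2, use the identity

$$P\chi_\pm(V^\circ)=\chi_\pm(PV^\circ)\pm\lambda\operatorname{Var}V^\circ.$$

The operator $\hat{\mathcal T}_n$ is monotone, and all values vanish at $i=0$. So for $C_1$ large enough, (8) and (9) give

$$\hat{\mathcal T}_n\overline V+\beta_n\ge\frac rH+\chi_+(PV^\circ)+\frac{2\lambda}H\ge\chi_+(Q^\circ),$$

$$\hat{\mathcal T}_n\underline V-\beta_n\le\frac rH+\chi_-(PV^\circ)-\frac{2\lambda}H\le\chi_-(Q^\circ)\le\chi_-(V^\circ).$$

This proves (10). In particular, on every cell,

$$\underline\alpha\le\underline V\le V^\circ\le\overline V\le\overline\alpha. \tag{11}$$

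Together with (6), this proves property 1 of Definition 4.1.

### C.3 A union bound shared by all pairs

Let $g=(g^1,\dots,g^K)$ be a sequence of functions on nodes. In an expression indexed by step $t$, the symbol $g$ means $g^k$ for the call $k$ containing $t$. Define the pathwise seminorm

$$\operatorname{Err}(g)=\sum_t\max_n|(\tilde P_{t,n}-P_t)g|+\Big|\sum_t\big(g(\tilde z_t)-P_tg\big)\Big|.$$

**Lemma C.1.** Fix $\kappa\in(0,1]$ and a finite class $\mathcal G$ of sequences with values in $[0,b]$. With probability at least $1-e^{-x}$, every $g\in\mathcal G$ satisfies

$$\operatorname{Err}(g)\le\frac{2\kappa}b\sum_t\operatorname{Var}_tg+\frac{Cb\iota}{\kappa}\big(\ln|\mathcal G|+SA\iota+x\big).$$

*Proof.* Put $x'=C(\ln|\mathcal G|+SA\iota+x)$. By (F) and a union bound, the second term of $\operatorname{Err}(g)$ is at most $(\kappa/b)\sum_t\operatorname{Var}_tg+bx'/\kappa$.

For the first term, fix a power of two $n$ and a sequence $g$. For each state-action pair $e$, fix a call index $k_e$, a clock value $i_e\ge1$ and a sign $\sigma_e\in\{-1,0,1\}$. These define the test function

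$$\varphi_e(s')=\sigma_e\big[(1-q)g^{k_e}(s',i_e)+qg^{k_e}(s',i_e-1)\big].$$

Apply (F) once to the centered values of $\varphi_e$ on the first $n$ clean recorded samples of **all** pairs, taken in time order. There are at most $\iota|\mathcal G|(3Km)^{SA}$ choices, so we may use $x'$ for all of them simultaneously.

For a step $t$ with $n_t\le n$ whose pair reaches count $n$, define the *excess*

$$\Big(|(\tilde P_{t,n}-P_t)g|-\frac\kappa b\operatorname{Var}_tg\Big)_+.$$

For each pair, choose the call, clock value and sign of a step with the largest excess. Choose $\sigma_e=0$ if the pair has no positive excess. The variance of $\varphi_e$ is at most the corresponding $\operatorname{Var}_tg$. Hence these largest excesses, summed over pairs, total at most $bx'/(\kappa n)$.

Each pair has fewer than $2n$ steps with $n_t\le n$. The total excess at size $n$ is therefore at most $2bx'/\kappa$. Summing over the at most $\iota$ values of $n$ completes the proof. ∎

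Because the lemma is uniform over $\mathcal G$, it applies to a sequence chosen after seeing the entire run.

### C.4 Chaining through future tables

Let $\overline V^k,\underline V^k$ be the tables used in call $k$. Let $w^k$ equal the anchor width at the nodes that are unknown in that call, and zero elsewhere. For $k>\nu$, repeat the functions of call $\nu$.

Write $K=2^J$ and $k_j=2^j\lceil k/2^j\rceil$, so that $k_0=k$ and $k_J=K$. By (11) and monotonicity, call $k$ has the chain

$$\overline V^{k_0}\ge\dots\ge\overline V^{k_J}\ge V^\circ\ge\underline V^{k_J}\ge\dots\ge\underline V^{k_0}.$$

Denote its members by $f_0\ge\dots\ge f_{2J+2}$, suppressing $k$. Define the *links* $D_j=f_{j-1}-f_j$ and their partial sums $E_j=f_0-f_j$.

**Layers.** Let $b$ range over $2\theta,\theta,\theta/2,\dots$, stopping at the first value $b_0\le1/(KH(2J+2))$. Put

$$\operatorname{cl}_b(x)=\min\{(x-b)_+,b\}.$$

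The sequences $\operatorname{cl}_b(D_j)$ are the *layers*. There are at most $C\iota^2$ of them, and

$$D_j=\sum_b\operatorname{cl}_b(D_j)+(D_j-4\theta)_++\min\{D_j,b_0\}. \tag{12}$$

The links sum to $\overline V^k-\underline V^k$. This sum is at most $w^k$ at unknown nodes and at most $4\theta$ elsewhere. So any sum of distinct links equals the sum of their layers plus a *remainder* lying between $0$ and $w+1/(KH)$.

**Quantities to be bounded.** Let $B_k$ equal $w^k(y_k')$, $2\xi_k$ or $2$, according as call $k$ ends in case (a), (b) or (c). In each case $(\overline V^k-\underline V^k)(y_k')\le B_k$. In case (b), this follows from $\overline V(s,i)\le2i/m$. Define

$$B=\sum_kB_k+2\,\#\{t:\tilde z_t\ne z_t'\},\qquad U=\sum_t\big(\beta_{n_t}+\lambda\operatorname{Var}_tV^\circ\big),$$

$$X=\sum_{j,b}\Big[\operatorname{Err}\big(\operatorname{cl}_b(D_j)\big)+\operatorname{Err}\Big(\frac{\operatorname{cl}_b(D_j)^2}{2b}\Big)\Big],$$

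$$Y=1+\sum_t\Big(\max_n\tilde P_{t,n}w+P_tw+w(\tilde z_t)\Big),\qquad\Gamma=\iota^3\Big(\frac{SA}\lambda+\frac{S\theta}{\lambda^2}\Big).$$

Every remainder has $\operatorname{Err}$ at most $2Y$, so $\operatorname{Err}(E_j)\le X+2Y$. If $0\le g^k\le\overline V^k-\underline V^k$ for all $k$, then telescoping within each call gives

$$\sum_t\big(P_tg-g(z_t)\big)+\sum_{k\le\nu}g^k(y_k)\le\operatorname{Err}(g)+B. \tag{13}$$

We will apply Lemma C.1 to $O(\iota^2)$ classes, all fixed in advance, with $x=C\iota$. These applications fail with total probability at most $1/(2KH)$. The *good event* is the event that they all hold, that (8) and (9) hold, and that the intervals of Base are valid. We work on this event for the rest of C.4.

**Step 1: the layers are sparse.** The link $\overline V^{k_j}-\overline V^{k_{j+1}}$ is constant on fixed blocks of $2^j$ calls. On each block it is either zero or the decrease of $\overline V$ from call $k_j$ to call $k_j+2^j$. These time intervals do not overlap.

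Fix a node. Its anchor changes at most $\iota$ times, because each change at least halves the width. Apart from these changes, its entry moves only while the node is known. By (11), it then moves by at most $4\theta$ in total. So the link exceeds $b$ at this node on at most

$$\iota+4\theta/b\le C\iota\theta/b$$

blocks. The same holds for the links between lower tables. The two links adjacent to $V^\circ$ do not depend on $k$, so each has a single block.

A layer $g=\operatorname{cl}_b(D_j)$ thus has at most $CSm\iota\theta/b$ nonzero (block, node) entries. So does $g^2/(2b)$. After rounding down to multiples of $b/(KH)$, both belong to a fixed class $\mathcal G$ with

$$\ln|\mathcal G|\le CSm\iota^2\theta/b.$$

Rounding changes $\operatorname{Err}$ by at most $2b$. It increases the sum of variances to at most twice its value plus $2b^2$. Moreover $\operatorname{Var}_t(g^2/(2b))\le\operatorname{Var}_tg$, and $m\le2/\lambda^2$. Lemma C.1 therefore gives

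$$\operatorname{Err}(g)+\operatorname{Err}\Big(\frac{g^2}{2b}\Big)\le\frac{8\kappa}b\sum_t\operatorname{Var}_tg+\frac{C\Gamma}\kappa. \tag{14}$$

The deterministic parameter $\kappa$ is chosen in Step 5.

**Step 2: unknown nodes.** There are at most $2S/\lambda$ cells. The function $w^k$ is constant on each cell and changes there at most $\iota$ times. After rounding down to multiples of $2/(KH)$, the sequence $w$ lies in a fixed class with $\ln|\mathcal G|\le CS\iota^2/\lambda$.

The rounded function has variance at most $2P_tw$ at step $t$. Lemma C.1 with $b=2$ and $\kappa=1/4$ gives

$$\operatorname{Err}(w)\le\frac12\sum_tP_tw+C\Gamma.$$

By the definition of $\operatorname{Err}$,

$$\sum_tP_tw\le\sum_tw(\tilde z_t)+\operatorname{Err}(w),\qquad\sum_t\max_n\tilde P_{t,n}w\le\sum_tP_tw+\operatorname{Err}(w).$$

An unknown node ends the regular segment, so $\sum_tw(\tilde z_t)\le B$. Consequently

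$$Y\le C(B+\Gamma). \tag{15}$$

**Step 3: the partial sums have small drift.** Define

$$e_t=2\beta_{n_t}+\max_{j,n}\big|\hat{\mathcal T}_nf_j(z_t,a_t)-\mathcal T_tf_j\big|,\qquad\mathcal E=\sum_te_t.$$

Up to sign, $f_j-V^\circ$ is a sum of distinct links. Applying (8), (9) and (12) at each step yields

$$\mathcal E\le CU+X+Y. \tag{16}$$

The action $a_t$ is greedy, and Step 2 of Update has terminated. Hence

$$f_0(z_t)=\overline Q^k(z_t,a_t)\le\mathcal T_tf_0+e_t. \tag{17}$$

We claim that each $j$ satisfies either $f_j(z_t)=f_0(z_t)$ or $f_j(z_t)\ge\mathcal T_tf_j-e_t$. There are three cases.

- If $f_j=V^\circ$, the second alternative follows from the Bellman equation.
- If $f_j=\underline V^{k'}$ with $k'\ge k$, it follows from the termination of Step 2 of the Update that produced this table.
- Let $f_j=\overline V^{k'}$ with $k'\ge k$. If $\overline Q(z_t,a_t)$ did not change between calls $k$ and $k'$, then $f_j(z_t)=f_0(z_t)$. Otherwise, consider its last change. The anchor of $z_t$ is frozen, so this change set it to $\hat{\mathcal T}_n\overline V+\beta_n$, for some $n\ge n_t$ and some table $\overline V\ge f_j$. Hence $f_j(z_t)\ge\hat{\mathcal T}_nf_j(z_t,a_t)\ge\mathcal T_tf_j-e_t$.

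Since $E_j\ge0$, either alternative, together with (17), gives

$$E_j(z_t)-P_tE_j\le2e_t. \tag{18}$$

Now use the identity $|x|=x+2(-x)_+$, with (13) and (18):

$$\sum_t|P_tE_j-E_j(z_t)|\le X+2Y+B+4\mathcal E. \tag{19}$$

As $D_j=E_j-E_{j-1}$, twice this bound holds for each link.

**Step 4: small drift implies small variance.** Fix a link $D$ and its layer $g=\operatorname{cl}_b(D)$. Define

$$\psi(x)=\frac{\operatorname{cl}_b(x)^2}{2b}+(x-2b)_+.$$

Then $0\le\psi(x)\le x$ for $x\ge0$. The derivative $\psi'=\operatorname{cl}_b/b$ takes values in $[0,1]$, is nondecreasing, and is $1/b$-Lipschitz. The standard inequality for smooth convex functions gives

$$\psi(y)-\psi(x)-\psi'(x)(y-x)\ge\frac b2\big(\psi'(y)-\psi'(x)\big)^2.$$

Take $x=D(z_t)$, and average over $y=D(z')$ with $z'\sim P_t$. We obtain

$$\frac{\operatorname{Var}_tg}{2b}\le P_t\psi(D)-\psi(D(z_t))+|P_tD-D(z_t)|. \tag{20}$$

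Furthermore,

$$\psi(D)=\frac{g^2}{2b}+\sum_{b'>b}\operatorname{cl}_{b'}(D)+(D-4\theta)_+,$$

so $\operatorname{Err}(\psi(D))\le X+2Y$. Sum (20) over $t$, apply (13) to $\psi(D)$, and use (19) and (16). This gives

$$\frac1b\sum_t\operatorname{Var}_tg\le C(X+Y+B+U). \tag{21}$$

**Step 5: closing the inequality.** Insert (21) into (14) and sum over the layers:

$$X\le C\iota^2\kappa\,(X+Y+B+U)+C\iota^2\Gamma/\kappa.$$

Choose $\kappa=1/(2C\iota^2)$, with the constant $C$ of this display. Then $X\le Y+B+U+C\iota^4\Gamma$.

Finally, apply (13) and (18) to $E_{2J+2}=\overline V^k-\underline V^k$. Together with (15) and (16), this shows that on the good event

$$\mathcal E+\sum_{k\le\nu}(\overline V^k-\underline V^k)(y_k)\le C\big(U+B+\iota^4\Gamma\big). \tag{22}$$

### C.5 Taking expectations

**The term $U$.** Each pair has at most $n$ regular steps with $n_t=n$. Therefore

$$\sum_t\beta_{n_t}\le C\big(\lambda\nu+SA\iota^2/\lambda\big).$$

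The function $F=1-V^\circ$ lies in $[0,1]$ and satisfies $P_tF\ge F(z_t)$. Thus $\operatorname{Var}_tV^\circ\le P_tF^2-F(z_t)^2$. In expectation, this telescopes to at most $1+\eta$ per call. Hence

$$\mathbb EU\le C(\lambda\,\mathbb E\nu+\Gamma). \tag{23}$$

**The term $B$.** Let $\nu'$ be the number of calls to Base, and let $W$ be the sum of $w^k(y_k')$ over these calls. Unknown cells have width greater than $4\theta$, so $\theta\nu'\le W/4$.

After Update, an unknown cell has width at most $2(u'-l')$, whether or not its anchor changed. The bounds of Base do not change again before it is next called. Taking $h=h_k'$ in the definitions of $l'$ and $u'$ gives

$$w^k(y_k')\le2(u-l)(s_k',h_k')+4\xi_k+16\lambda.$$

Property 2 of Base and (7) now give

$$\mathbb EW\le2\theta\,\mathbb E\nu'+2R+24\lambda\,\mathbb E\nu.$$

Therefore $\mathbb EW\le4R+48\lambda\,\mathbb E\nu$.

At most $SA\iota$ calls end in case (c), and the expected number of mismatches is at most $\eta\,\mathbb E\nu/2$. Using (7) for case (b), we obtain

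$$\mathbb EB\le4R+C(\lambda\,\mathbb E\nu+\Gamma). \tag{24}$$

Neither (23) nor (24) uses the good event, and both $U$ and $B$ are nonnegative.

**Property 2.** On the good event, the reported width in call $k$ is at most $(\overline V^k-\underline V^k)(y_k)+4\lambda$. The complement has probability at most $\zeta+1/(KH)$, and on it the reported widths sum to at most $K$. Property 2 follows from (22)–(24).

**Property 3.** Write $G_k=G_k'+G_k''$, where $G_k'$ is the return of the regular steps. Then

$$V^*_{h_k}(s_k)-G_k=\big[V^*_{h_k}(s_k)-G_k'-V^*_{h_k'}(s_k')\big]+\big[V^*_{h_k'}(s_k')-G_k''\big].$$

In cases (b) and (c), the second bracket is at most $B_k$. By property 3 of Base, its expected sum over the calls in case (a) is at most $\theta\,\mathbb E\nu'+R$. Its expected sum over all calls is therefore at most $\mathbb EB+R$.

Put $\Delta^k=\overline V^k-V^\circ$, and let $r_t$ be the observed reward. By (6), the first bracket is at most

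$$\sum_{t\text{ in call }k}\Big[\overline V^k(z_t)-\frac{r_t}H-\overline V^k(z_t')\Big]-\Delta^k(y_k)+\Delta^k(y_k')+3\lambda+\xi_k.$$

The table $\overline V^k$ is fixed before call $k$. So replacing $r_t/H+\overline V^k(z_t')$ by $\mathcal T_t\overline V^k$ costs at most $2\eta/H$ per step in expectation. Apart from $3\lambda\nu+\sum_k\xi_k$, the sum over all calls then becomes

$$\sum_t\big(f_0(z_t)-\mathcal T_tf_0\big)+\sum_k\big(\Delta^k(y_k')-\Delta^k(y_k)\big).$$

By (11) and (17), this is at most $\mathcal E+B$ on the good event. It is at most $CKH$ always. Combining (7) and (22)–(24) gives

$$\mathbb E\sum_{k\le\nu}\big(V^*_{h_k}(s_k)-G_k\big)\le C\lambda\,\mathbb E\nu+C\big(R+KH\zeta+\iota^4\Gamma\big).$$

Since $\iota^4\Gamma=\iota^7(SA/\lambda+S\theta/\lambda^2)$, the lemma follows for a sufficiently large $C_0$. ∎
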